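# Band reduction and decay for Hermitian matrices over C\*-algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the bandwidth of a Hermitian matrix over a $C^*$-algebra can be made by a unitary similarity and an arbitrarily small perturbation. For complex continuous functions on $[0,1]^d$, the least bandwidth that suffices for all matrices is $\lceil d/2\rceil-1$. In particular, tridiagonal form can always be reached if and only if $d\le4$. We determine this number to within one for every compact Hausdorff space. For a compact polyhedron we determine it exactly, unless the dimension is even and the top integral cohomology group is finite and nonzero. On the cube we also find the real and quaternion analogues, the least number of nonzero entries, and a delay in the decay of matrix functions that no change of basis can remove.

## 1. Introduction

Decay bounds for functions of banded matrices go back to [2, 6], and Benzi and Boito [3] showed that they remain valid when the entries belong to a $C^*$-algebra. Over $\mathbb C$, bandedness of a Hermitian matrix is only a matter of basis, since the matrix can be diagonalized. As noted in [3], diagonalization may fail over a $C^*$-algebra. It is then natural to ask how much bandedness, and hence how much decay, a change of basis can still provide.

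For a unital $C^*$-algebra $\mathcal A_0$, let $\beta(\mathcal A_0)$ be the least $m$ such that every Hermitian matrix over $\mathcal A_0$, of any order, is a norm limit of matrices unitarily similar to Hermitian matrices of bandwidth $m$. We put $\beta=\infty$ if there is no such $m$. The perturbation cannot be dispensed with (Example 1).

Exact diagonalization was studied by Kadison [10] and by Grove and Pedersen [8]. Following work of Choi and Elliott [5], Xue [17] proved that $\beta(C(X))=0$ if and only if $\dim X\le2$ and $H^2(X;\mathbb Z)=0$. The closest earlier work is Jacob's Hessenberg reduction of matrix fields [9]. For Hermitian matrices over a space of dimension $d$, it yields a form that is tridiagonal outside a trailing block, with bandwidth $\lceil d/2\rceil$, and a tridiagonal form when $d\le3$. We know of no earlier lower bounds beyond the diagonal case.

We obtain the following results.

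1. If $X$ is compact Hausdorff of dimension $d$, then $\lfloor d/2\rfloor-1\le\beta(C(X))\le\lfloor d/2\rfloor$. If $X$ is a polyhedron, we find the exact value unless $d$ is even and $H^d(X;\mathbb Z)$ is finite and nonzero.
2. For functions on $[0,1]^d$, $d\ge1$, with values in $\mathbb R$, $\mathbb C$ or $\mathbb H$, the least bandwidths are $d-1$, $\lceil d/2\rceil-1$ and $\lceil d/4\rceil-1$, respectively.
3. For complex functions on $[0,1]^d$, $d\ge3$, put $m=\lceil d/2\rceil-1$ and let $n>m$. The sparsest pattern to which all Hermitian matrices of order $n$ can be approximately reduced has exactly $n-1+\binom m2$ entries above the diagonal.
4. In the setting of item 3, after a small perturbation and a change of basis, analytic functions of the matrix decay at the tridiagonal rate from the $m$th diagonal onward. In general the decay cannot be made to begin earlier.

The upper bounds come from choosing a starting vector for the Lanczos process that avoids breakdown at every point of $X$. The main lower bound comes from a property of banded matrices that seems of independent interest. The spectral bundles of a Hermitian matrix of bandwidth $m$ have zero Chern character in degrees above $2m$, however large the matrix is.

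## 2. Background

In this section we fix notation and state the topological facts that we use. Spaces $X$ and $Y$ are compact Hausdorff, $\dim$ is covering dimension, and their cohomology is Čech cohomology. A matrix over $C(X)$ is a continuous matrix-valued function, with norm $\|A\|=\max_x\|A(x)\|_2$. A Hermitian matrix on a closed subset extends to $X$ with the same norm.

Some arguments apply equally to $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. We write $\nu=\dim_{\mathbb R}\mathbb F$, regard $\mathbb F^n$ as a right vector space, and define $\beta(C(X,\mathbb F))$ as above. Scalars are complex unless $\mathbb F$ is mentioned.

A matrix $B$ has *bandwidth* $m$ if $b_{ij}=0$ for $|i-j|>m$. For $m\ge1$, an $n\times n$ matrix is in *$m$-corner form* if
$$b_{ij}=0\quad\text{unless}\quad |i-j|\le1\ \text{ or }\ \min(i,j)\ge n-m .$$
Such a matrix is tridiagonal outside a trailing block of order $m+1$, and it has bandwidth $m$.

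**Dimension** [7]. We have $\dim X\le d$ if and only if every map from a closed subset of $X$ to $S^d$ extends to $X$. In that case, every finite open cover has a finite refinement whose nerve has dimension at most $d$. The cohomology of $X$ is the direct limit of that of these nerves. A null-homotopic map from a closed subset to a sphere always extends (Borsuk).

**Obstructions** [16, Part III]. Let $(K,N)$ be a finite simplicial pair with $\dim K\le d$, $d\ge3$. Consider a bundle over $K$ with connected structure group and $(d-2)$-connected fibre $W$, and put $\Gamma=\pi_{d-1}(W)$.

- A section over $N$ extends to $K$ if and only if its primary obstruction in $H^d(K,N;\Gamma)$ vanishes. This class is natural under pull-back.
- Given a section over $K$, every element of $H^{d-1}(K,N;\Gamma)$ is its difference class with a second section, equal to the first on $N$ and on the $(d-2)$-skeleton.

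We also use the Hopf–Whitney theorem: maps from a $j$-dimensional complex to a $(j-1)$-connected space $Z$, $j\ge2$, are classified up to homotopy by $H^j(\,\cdot\,;\pi_jZ)$.

**The Chern character** [1, 11]. A complex vector bundle $E$ over $Y$ has classes $\mathrm{ch}_k(E)\in H^{2k}(Y;\mathbb Q)$. They are additive in $E$ and span $H^{2k}(Y;\mathbb Q)$. For a line bundle, $\mathrm{ch}_k=c_1^k/k!$. On a suspension, $\mathrm{ch}_{k+1}=\pm c_{k+1}/k!$.

Let $E$ be the range of a projection $P$. The map $(y,z)\mapsto zP(y)+I-P(y)$ is the clutching function of a bundle $F$ over the suspension of $Y\times S^1$. Under the suspension isomorphism,
$$\mathrm{ch}_{k+1}(F)=\pm\,\mathrm{ch}_k(E)\times[S^1]. \tag{1}$$

## 3. The Lanczos process over $C(X)$

Fix $m\ge1$. Matrices of order at most $m+1$ are already in $m$-corner form, so we assume $r=n-m\ge2$. Let $\mathrm{Herm}$ be the space of Hermitian $n\times n$ matrices over $\mathbb F$, and $\mathcal S$ the space of $n\times r$ matrices of rank $r$. We call $v\in\mathbb F^n$ *admissible* for $H\in\mathrm{Herm}$ if
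$$\mathcal K(H,v)=[\,v,Hv,\dots,H^{r-1}v\,]\in\mathcal S .$$
If $H$ has simple eigenvalues, the Vandermonde determinant shows that $v$ is admissible exactly when at most $m$ of its $n$ eigencomponents vanish.

**Lemma 1.** *Let $A:X\to\mathrm{Herm}$ and $v:X\to\mathbb F^n$ be continuous. Suppose that $v$ is everywhere admissible and that $\mathcal K(A,v):X\to\mathcal S$ is null-homotopic. Then $A$, and every Hermitian matrix close enough to $A$, is unitarily similar to a matrix $B$ in $m$-corner form with $b_{j+1,j}$ nowhere zero for $j<r$.*

*Proof.* Taking the first $r$ columns defines a fibre bundle $GL_n(\mathbb F)\to\mathcal S$. A null-homotopic map lifts, so $\mathcal K(A,v)$ can be completed to a continuous invertible matrix. The Gram–Schmidt process turns this into a unitary $U=[q_1,\dots,q_n]$. For $j<r$, the vector $Aq_j$ lies in the span of $q_1,\dots,q_{j+1}$ and has a nonzero component along $q_{j+1}$. Hence $U^*AU$ has the required form. Both hypotheses survive small perturbations of $A$. ∎

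Let $\Delta\subset\mathrm{Herm}$ be the set of matrices with a multiple eigenvalue, and $D$ the set of matrices for which $e_1$ is not admissible. Both are closed semialgebraic sets; see [4] for their dimension theory and triangulations. By the count of von Neumann and Wigner [14], $\Delta$ has codimension $\nu+1$.

**Lemma 2.** *The set $D$ has codimension at least $\nu(m+1)$, and $D\cap\Delta$ has codimension greater than $\nu(m+1)$. Let $A$ be a semialgebraic map from a set of dimension at most $d$ to $\mathrm{Herm}$. Then there are arbitrarily small constant $H\in\mathrm{Herm}$ such that*
$$\dim\,(A+H)^{-1}(T)\le d-\operatorname{codim}T\qquad\text{for } T=\Delta,\ D,\ D\cap\Delta ,$$
*where negative dimension means that the set is empty.*

*Proof.* A matrix in $D$ has an invariant subspace $V\ni e_1$ of some dimension $j\le n-m-1$. These subspaces form a manifold of dimension $\nu(j-1)(n-j)$. Invariance of a given $V$ imposes $\nu j(n-j)$ independent real linear conditions. The codimension of $D$ is therefore at least $\nu(n-j)\ge\nu(m+1)$. Among the matrices that leave $V$ invariant, those in $\Delta$ form a proper algebraic subset. This gives the strict inequality for $D\cap\Delta$.

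The set $\{(x,H):A(x)+H\in T\}$ has dimension at most $d+\dim T$. Its fibre over $H$ thus has dimension at most $d-\operatorname{codim}T$, except for $H$ in a semialgebraic set with empty interior. ∎

## 4. Upper bounds

### 4.1. Subsets of Euclidean space

When $d=\nu(m+1)$, breakdown occurs at isolated points and cannot in general be removed by a perturbation. We remove it by changing the starting vector.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be compact, with $d\le\nu(m+1)$. Then $\beta(C(X,\mathbb F))\le m$. If $m\ge1$, the conclusion of Lemma 1 holds on a dense open set of Hermitian matrices of each order $n\ge m+2$.*

*Proof.* Let $Q\supset X$ be a cube. By the Stone–Weierstrass theorem we may assume that $A$ is a polynomial on $\mathbb R^d$. We add a small constant as in Lemma 2. Then $\Sigma=A^{-1}(\Delta)$ has dimension at most $d-\nu-1$.

If $m=0$, the set $\Sigma$ is empty. The eigenline bundles are trivial over $Q$, and $A$ is diagonalizable.

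Let $m\ge1$. The set $Z=A^{-1}(D)$ is finite and disjoint from $\Sigma$, and it is empty if $d=1$. Since $\Sigma$ has codimension at least two, $\Omega=\mathbb R^d\setminus\Sigma$ is connected, open and dense. Hence there is a smooth compactly supported isotopy $h_t$ of $\Omega$, with $h_0=\mathrm{id}$, such that $h_1^{-1}(Z)$ lies outside $Q$.

Let $P_1,\dots,P_n$ be the ordered eigenprojections of $A$, which are smooth on $\Omega$. For $x\in\Omega$, put $\Pi_j(t)=P_j(h_t(x))$ and solve Kato's transport equation [12, §II.4]:
$$\dot G=\Big(\sum_j\dot\Pi_j\Pi_j\Big)G,\qquad G(0)=I .$$
The solution is unitary and satisfies $\Pi_j(t)G(t)=G(t)\Pi_j(0)$.

Define $v(x)=G(1)^*e_1$. This vector is continuous in $x$ and equals $e_1$ outside a compact subset of $\Omega$. It therefore extends by $e_1$ to $\Sigma$, where it is admissible. On $\Omega$ we have
$$P_j(x)v(x)=G(1)^*P_j(h_1(x))\,e_1 .$$
Thus $v(x)$ is admissible for $A(x)$ whenever $h_1(x)\notin Z$. It follows that $v$ is admissible on all of $Q$. Since $Q$ is contractible, Lemma 1 applies. ∎

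### 4.2. General spaces

On a general space we must also make the Krylov matrix null-homotopic. The next result extends the sufficiency part of Xue's theorem, which is the case $m=0$, to all bandwidths.

**Theorem 2.** *Let $m\ge1$, $\dim X\le2m+2$ and $H^{2m+2}(X;\mathbb Z)=0$. Then, in each order, a dense open set of Hermitian matrices over $C(X)$ is unitarily similar to $m$-corner form.*

*Proof.* Put $d=2m+2$ and
$$M=\mathrm{Herm}\setminus\Delta,\qquad M'=\mathrm{Herm}\setminus D,\qquad O=M\cup M' .$$
Over $M$, the admissible vectors form a bundle with fibre
$$W=\{z\in\mathbb C^n:\text{ at most $m$ coordinates of $z$ vanish}\}.$$
Its structure group is the connected group of diagonal unitaries. The space $W$ is the complement of finitely many subspaces of real codimension $d$, so it is $(d-2)$-connected. Let $\Gamma=\pi_{d-1}(W)$.

The vector $e_1$ is a section over $M\cap M'$. Its primary obstruction is a class
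$$o\in H^d(M,M\cap M';\Gamma)\cong H^d(O,M';\Gamma),$$
where the isomorphism is excision. Let $\theta$ be the image of $o$ in $H^d(O;\Gamma)$.

*Step 1: passage to a polyhedron.* Take a fine open cover of $X$ with nerve $K$ of dimension at most $d$, and let $p:X\to K$ be given by a partition of unity. Then $A$ is uniformly close to $A_K\circ p$, where $A_K$ is affine on simplices and interpolates values of $A$ on the covering sets. By Lemma 2, adding a small constant makes $A_K$ avoid $D\cap\Delta$. We may therefore assume from the start that $A(X)\subset O$.

For all sufficiently fine covers, $A_K(K)\subset O$, and the classes $A_K^*\theta$ are compatible under refinement. They define an element of $H^d(X;\Gamma)$. This group is zero by the universal coefficient theorem. Hence we can choose an arbitrarily fine cover with $A_K^*\theta=0$. After adding another small constant, we may also assume that $\Sigma=A_K^{-1}(\Delta)$ has dimension at most $d-3$.

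Triangulate $K$ so that $\Sigma$ is a subcomplex. Choose a regular neighbourhood $N$ of $\Sigma$ so small that $A_K(N)\subset M'$. Let $K'$ be the closure of $K\setminus N$, and let $N'=K'\cap N$. Since $N$ deformation retracts onto $\Sigma$, the map
$$H^j(K',N')\cong H^j(K,N)\longrightarrow H^j(K) \tag{2}$$
is onto for $j=d-1$ and bijective for $j=d$, with any coefficients.

*Step 2: an admissible vector.* The obstruction to extending the section $e_1$ from $N'$ to $K'$ is $A_K^*o$. Under (2) it corresponds to $A_K^*\theta=0$. We obtain a continuous admissible vector $v$ on $K$, equal to $e_1$ on $N$.

*Step 3: correction of the homotopy class.* The space $\mathcal S\simeq U(n)/U(m)$ is $(d-2)$-connected, and $\pi_{d-1}(\mathcal S)=\mathbb Z$. Let $\iota\in H^{d-1}(\mathcal S;\mathbb Z)$ be the corresponding generator. On each fibre, the Krylov map induces a homomorphism $\phi:\Gamma\to\mathbb Z$. It does not depend on the fibre or the eigenbasis, since the possible ordered spectra and eigenvector matrices form a connected set.

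We claim that $\phi$ is onto. Take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct entries, and take $z=(\zeta,1,\dots,1)$ with $\zeta\in S^{2m+1}\subset\mathbb C^{m+1}$. As a basis of the polynomials of degree less than $r$, use $\prod_{j>m+1}(t-\lambda_j)$ together with the Lagrange polynomials for the nodes $\lambda_{m+2},\dots,\lambda_n$. In this basis the Krylov matrix becomes
$$\begin{bmatrix}C\zeta&*\\0&I_{r-1}\end{bmatrix},$$
with $C$ constant, diagonal and invertible. Deforming $C$ to $I$ and $*$ to $0$ gives the standard generator $U(m+1)/U(m)\to U(n)/U(m)$. This proves the claim.

Since $\mathbb Z$ is free, $\phi$ has a right inverse. By (2), some $\delta\in H^{d-1}(K',N';\Gamma)$ is therefore carried to $-\mathcal K(A_K,v)^*\iota$ by $\phi$ and (2). Replace $v$ on $K'$ by a section that differs from it by $\delta$. The difference class of the two Krylov maps is the image of $\delta$, so the new vector satisfies $\mathcal K(A_K,v)^*\iota=0$.

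By the Hopf–Whitney theorem, $\mathcal K(A_K,v)$ is null-homotopic on the $(d-1)$-skeleton of $K$. Up to homotopy it thus factors through a finite wedge of $d$-spheres. Since $H^d(X;\mathbb Z)=0$, the resulting map from $X$ to this wedge factors, up to homotopy, through a nerve of dimension at most $d$ on which it induces zero in $H^d$. It is therefore null-homotopic. Lemma 1 now applies to $A_K\circ p$ and $v\circ p$. ∎

## 5. Lower bounds

For an invertible Hermitian matrix $B$ over $C(Y)$, let $E_+(B)$ be the bundle spanned by the eigenvectors with positive eigenvalues. The order of $B$ plays no role in the following result.

**Theorem 3.** *If $B$ is an invertible Hermitian matrix over $C(Y)$ with bandwidth $m$, then $\mathrm{ch}_k(E_+(B))=0$ for all $k>m$.*

*Proof.* For $y\in Y$ and $z\in S^1$, set
$$g(y,z)=\frac{z+1}2\,I+\frac{z-1}2\,B(y).$$
If $z=e^{2\mathrm it}$, the eigenvalues of $g$ are $e^{\mathrm it}(\cos t+\mathrm i\lambda\sin t)$, where $\lambda\ne0$ is an eigenvalue of $B(y)$. Hence $g$ is invertible. Let $P$ be the projection onto $E_+(B)$. Deforming $B$ linearly to $2P-I$ deforms $g$ to $zP+I-P$ through invertible matrices. Thus $g$ is a clutching function for the bundle $F$ in (1).

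We show that $F$ is the sum of a trivial bundle and a bundle of rank at most $m+1$. This is clear if $n\le m+1$. Otherwise, let $g_1$ consist of the first $s=n-m-1$ columns of $g$, and let $J=\left[\begin{smallmatrix}0\\ I_s\end{smallmatrix}\right]$.

Since $g$ has bandwidth $m$, the last $s$ rows of $g_1$ form a strictly upper triangular matrix. Therefore $(1-\tau)g_1+\tau J$ has rank $s$ for $0<\tau\le1$. It also has rank $s$ for $\tau=0$, because $g$ is invertible. Lifting this homotopy to $GL_n(\mathbb C)$, we deform $g$ to a matrix
$$\begin{bmatrix}0&g'\\ I_s&*\end{bmatrix},\qquad g':Y\times S^1\to GL_{m+1}(\mathbb C).$$
This matrix is homotopic to $I_s\oplus g'$, which proves the assertion about $F$.

It follows that $c_{k+1}(F)=0$ for $k>m$. The base of $F$ is a suspension, so $\mathrm{ch}_{k+1}(F)=0$, and (1) completes the proof. ∎

**Corollary 1.** *Let $A$ be Hermitian over $C(Y)$, with no spectrum in $(-1,1)$, and suppose that $\mathrm{ch}_k(E_+(A))\ne0$. Then $\|U^*AU-B\|\ge1$ for every unitary $U$ and every matrix $B$ of bandwidth $k-1$.*

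*Proof.* Replacing $B$ by its Hermitian part does not increase the norm of the difference. If this norm were less than one, the segment from $U^*AU$ to $B$ would consist of invertible Hermitian matrices. Then $E_+(B)\cong E_+(A)$, contrary to Theorem 3. ∎

The following family shows that the obstruction occurs on a cube, in every order that leaves room for it.

Let $k\ge1$, $d\ge2k+1$ and $n\ge k+1$. Since $S^2\times\mathbb R$ embeds in $\mathbb R^3$, induction on $k$ shows that $Y=(S^2)^k$ embeds in $[0,1]^d$. Multiplication of linear binary forms gives a map
$$Y=(\mathbb{CP}^1)^k\longrightarrow\mathbb{CP}^k\subset\mathbb{CP}^{n-1}$$
of degree $k!$ onto $\mathbb{CP}^k$. It defines a rank-one projection $P$ over $C(Y)$ whose range $L$ has $c_1(L)^k\ne0$ rationally. Extend $2P-I$ to a Hermitian matrix $A_{k,n}$ of norm one on the cube. By Corollary 1,
$$\|U^*A_{k,n}U-B\|\ge1\qquad\text{for all unitary $U$ and all $B$ of bandwidth $k-1$,} \tag{3}$$
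even when the norm is taken over $Y$ alone. No such $B$ is a better approximation than the zero matrix.

For spaces that need not contain a cube, we use a different argument.

**Proposition 1.** *If $\dim X\ge\nu(m+2)$, then $\beta(C(X,\mathbb F))>m$.*

*Proof.* Let $n=m+2$. There is a map $v$ from a closed set $Y\subset X$ to the unit sphere of $\mathbb F^n$ that has no sphere-valued extension to $X$. Extend $2vv^*-I$ to a Hermitian matrix $A$ on $X$. Suppose that $\|U^*AU-B\|<1$, with $B$ Hermitian and $b_{1n}=0$.

On $Y$, put $w=U^*v$. There $B$ has exactly one positive eigenvalue $\lambda$, and $w^*Bw>0$. The projection of $w$ on the corresponding eigenline is therefore nonzero. Its normalization $u$ is homotopic to $w$ in the sphere.

If $u(y)=(e_1+e_n)/\sqrt2$ for some $y$, then $b_{11}(y)=b_{nn}(y)=\lambda(y)$. This would make $B(y)$ positive definite on a two-dimensional subspace, which is impossible. So $u$ omits a point, and $w$ is null-homotopic. Hence $w$ has a sphere-valued extension $\tilde w$ to $X$. Then $U\tilde w$ extends $v$, a contradiction. ∎

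We can now collect the upper and lower bounds.

**Theorem 4.** *Let $X$ be compact Hausdorff of dimension $d$. If $d=\infty$, then $\beta(C(X))=\infty$. Otherwise*
$$\lfloor d/2\rfloor-1\le\beta(C(X))\le\lfloor d/2\rfloor .$$
*For a compact polyhedron of dimension $d\ge1$,*
$$\beta(C(X))=\begin{cases}(d-1)/2,& d\text{ odd},\\ d/2,& d\text{ even and }H^d(X;\mathbb Q)\ne0,\\ d/2-1,& d\text{ even and }H^d(X;\mathbb Z)=0.\end{cases}$$

*Proof.* Proposition 1 gives the general lower bound and the case $d=\infty$. All the upper bounds follow from Theorem 2, or from [17] when the bandwidth is zero.

A polyhedron of dimension $2k+1\ge3$ contains a cube of that dimension, so (3) gives $\beta\ge k$. If $d=2k$ and $H^d(X;\mathbb Q)\ne0$, the range of some projection $P$ has $\mathrm{ch}_k\ne0$. Corollary 1, applied to $2P-I$, gives $\beta\ge k$. ∎

**Remark 1.** A closed orientable manifold of dimension $d$ has $\beta=\lfloor d/2\rfloor$. A compact connected smooth manifold with nonempty boundary has $\beta=\lceil d/2\rceil-1$. The latter value is one less than the general bound from [9].

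## 6. Bounds on decay

For bandwidth $m$, the estimates of [3] decay like $\chi^{-|i-j|/m}$, where $\chi$ is the parameter of a Bernstein ellipse. The corner form does better. The number of parameters delays the decay but does not slow it.

Let $E_k(f)$ be the error of best uniform approximation to $f$ on $[-1,1]$ by polynomials of degree at most $k$.

**Theorem 5.** *Let $X=[0,1]^d$, $d\ge3$, and $m=\lceil d/2\rceil-1$.*

1. *Let $A$ be Hermitian over $C(X)$ with $\|A\|\le1$, and let $\varepsilon>0$. There are a unitary $U$ and a Hermitian $B$, with $\|B\|\le1$ and $\|U^*AU-B\|<\varepsilon$, such that every $f\in C([-1,1])$ satisfies*
$$\|[f(B)]_{ij}\|\le E_{|i-j|-m}(f),\qquad |i-j|\ge m .$$
2. *For each $n>m$ there is a Hermitian $A$ of order $n$ and norm one with the following property. For every unitary $U$ and every $f\in C([-1,1])$, the distance from $f(U^*AU)$ to the matrices of bandwidth $m-1$ is at least $\frac12|f(1)-f(-1)|$.*

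*Proof.* For item 1, take $B$ in $m$-corner form by Theorem 1, and rescale it if necessary. In the graph of $B$, the distance from $i$ to $j$ is at least $|i-j|-m+1$. Thus $[p(B)]_{ij}=0$ when $\deg p\le|i-j|-m$. As in [3], it follows that $\|[f(B)]_{ij}\|\le\|f(B)-p(B)\|\le\max_{[-1,1]}|f-p|$.

For item 2, take $A=A_{m,n}$. On $Y$ we have
$$f(A)=\tfrac12\big(f(1)+f(-1)\big)I+\tfrac12\big(f(1)-f(-1)\big)A ,$$
and the claim follows from (3). ∎

**Remark 2.** Suppose that $f$ is analytic and bounded by $M_f$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\chi$. By Bernstein's theorem [13], item 1 gives
$$\|[f(B)]_{ij}\|\le\frac{2M_f}{\chi-1}\,\chi^{m}\,\chi^{-|i-j|},\qquad|i-j|\ge m .$$
The factor $\chi^m$ is needed. Suppose that the matrix of item 2 satisfies $\|[f(U^*AU)]_{ij}\|\le C\chi^{-|i-j|}$ for $|i-j|\ge m$. The part outside bandwidth $m-1$ then has norm at most $2C\chi^{-m}/(1-\chi^{-1})$. Consequently
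$$C\ge\tfrac14(1-\chi^{-1})\,|f(1)-f(-1)|\,\chi^m .$$

## 7. The noncommutative case

The topological stable rank $\operatorname{tsr}(\mathcal A_0)$ is the least $s$ for which the $s$-tuples that generate $\mathcal A_0$ as a left ideal are dense in $\mathcal A_0^s$. Rieffel [15] showed that $\operatorname{tsr}(C(X))=\lfloor\dim X/2\rfloor+1$. For finite-dimensional $X$, Theorem 4 therefore says that $\beta$ is $\operatorname{tsr}-1$ or $\operatorname{tsr}-2$.

For general algebras, the column-by-column argument of [9] and [17, Lemma 2.2] adapts directly and gives a weaker bound.

**Proposition 2.** *For every unital $C^*$-algebra, $\beta(\mathcal A_0)\le\operatorname{tsr}(\mathcal A_0)$.*

*Proof.* Let $s=\operatorname{tsr}(\mathcal A_0)<\infty$, and let $x$ be a column of length at least $s+1$. After a small perturbation, its last $s$ entries generate $\mathcal A_0$ as a left ideal. Elementary row operations then make the first entry equal to $1$ and clear the others. So $x=ge_1$ with $g$ invertible.

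Write $g^*g=R^*R$ with $R$ invertible and upper triangular. Then $u=gR^{-1}$ is unitary, and $u^*x=e_1r_{11}$. Apply this in turn to the part of column $j$ below the diagonal, for $j=1,\dots,n-s-1$. At each step perturb row $j$ so as to keep the matrix Hermitian, and conjugate by $I_j\oplus u$. The result is in $s$-corner form. ∎

Equality can occur (Example 4). The bound $\beta\le\operatorname{tsr}-1$ thus does not extend to all noncommutative algebras.

## 8. The case of real and quaternion matrices

The rule of von Neumann and Wigner says that eigenvalue crossings can be avoided with up to $\nu$ parameters. Each further diagonal accommodates exactly $\nu$ more.

**Theorem 6.** *For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ and $d\ge1$,*
$$\beta\big(C([0,1]^d,\mathbb F)\big)=\lceil d/\nu\rceil-1 .$$

*Proof.* By Theorem 1, it is enough to show that $\beta>m$ when $d>\nu(m+1)$. For $\mathbb R$ this is Proposition 1. For $\mathbb C$ it is (3) with $k=m+1$.

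For $\mathbb H$, put $k=2m+2$, so that $d\ge2k+1$, and regard $A=A_{k,k+1}$ as a quaternion matrix. Let $\varphi$ be the isometric $*$-homomorphism that replaces each quaternion entry by its $2\times2$ complex representation. On $Y$ we have $E_+(\varphi(A))\cong L\oplus\bar L$. Since $k$ is even, this bundle has $\mathrm{ch}_k=2\,\mathrm{ch}_k(L)\ne0$. If $B$ has bandwidth $m$, then $\varphi(B)$ has bandwidth $2m+1=k-1$. Corollary 1 now gives $\|U^*AU-B\|\ge1$ for every quaternion unitary $U$. ∎

## 9. General sparsity patterns

One might hope to save entries by using a pattern other than a band. Let $G$ be a graph on $\{1,\dots,n\}$. A matrix has *pattern* $G$ if its $(i,j)$ entry vanishes whenever $i\ne j$ are not adjacent. We call $G$ *$d$-universal* if the matrices unitarily similar to Hermitian matrices with pattern $G$ are dense among the Hermitian matrices of order $n$ over $C([0,1]^d)$.

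**Theorem 7.** *Let $d\ge3$, $m=\lceil d/2\rceil-1$ and $n>m$.*

1. *Every $d$-universal graph is connected and contains a clique on $m+1$ vertices.*
2. *A clique on $m+1$ vertices, with any tree attached at one of its vertices, is $d$-universal.*

*Hence the least number of edges of a $d$-universal graph is $n-1+\binom m2$. For $d=3$ and $d=4$, a graph is $d$-universal if and only if it is connected.*

*Proof.* Suppose first that $G$ is disconnected. Over a sphere $S^2\subset[0,1]^d$, the sum of line bundles of degrees $1,\dots,1,1-n$ is trivial. So there are orthogonal rank-one projections $P_1,\dots,P_n$ over $C(S^2)$ with these degrees and with sum $I$. Extend $\sum_jjP_j$ to a Hermitian matrix $A$ on the cube.

Assume that $\|A-UBU^*\|<1/2$, with $B$ Hermitian of pattern $G$. On $S^2$, the matrix $UBU^*$ has simple spectrum, and its eigenlines have the same degrees as those of $A$. It commutes with $U\Pi U^*$, where $\Pi$ is the coordinate projection onto a component of $G$. The range of $U\Pi U^*$ is trivial, and on $S^2$ it is the sum of a nonempty proper subset of the eigenlines. But no such sum has degree zero. Thus $G$ is not $d$-universal.

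Suppose next that $G$ has no clique on $m+1$ vertices. Let $\ell$ be an $m\times n$ matrix all of whose $m\times m$ minors are nonzero. A unit vector $w\in\ker\ell$ has at least $m+1$ nonzero coordinates, two of which are not adjacent. By compactness there is an $\eta>0$ such that every such $w$ has $|w_iw_j|\ge\eta$ for some nonadjacent pair $i\ne j$.

Let $A=(A_{m,n}+I)/2$, which on $Y$ is the projection onto $L$. If $U^*AU$ were at distance less than $\eta$ from a matrix with pattern $G$, then $\ell U^*$ would be injective on each fibre of $L$. The bundle $L$ would then be pulled back from $\mathbb{CP}^{m-1}$, contrary to $c_1(L)^m\ne0$. This proves item 1.

For item 2 we use the following assertion. Let $C$ be a Hermitian endomorphism of a bundle of rank $s$, let $w$ be a unit section that is cyclic in each fibre, and let $T$ be a rooted tree on $s$ vertices. Then there is an orthonormal frame, with $w$ at the root, in which $C$ has pattern $T$.

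We prove this by induction on $s$, the case $s=1$ being trivial. The vector $w'=Cw-w(w^*Cw)$ is cyclic for the compression $C'$ of $C$ to $w^\perp$. Hence $C'$ has simple spectrum at every point. Divide its ordered eigenvalues into groups whose sizes are those of the branches of $T$. In each of the resulting spectral subbundles, the component of $w'$ is nowhere zero and cyclic. Normalize it, and apply the induction hypothesis with it as the root of that branch. The frames so obtained, together with $w$, form the required frame.

The case $n=m+1$ of item 2 is trivial. Otherwise, let $B$ be the corner form given by Theorem 1. Its leading block of order $r=n-m$ is tridiagonal with nowhere vanishing subdiagonal, so $e_r$ is cyclic for that block. Apply the assertion with $w=e_r$. This changes only the first $r-1$ basis vectors, which are not coupled to the last $m$. Item 2 follows.

A connected graph containing a clique on $m+1$ vertices has at least $\binom{m+1}2+n-m-1=n-1+\binom m2$ edges, and the graphs of item 2 attain this number. When $m=1$, item 2 covers every tree, and every connected graph contains a spanning tree. ∎

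## 10. Examples

**Example 1.** Exact reduction can fail with one parameter. Let $n\ge2$, and let $H(t)$, $0<t\le1$, be a continuous path in the unit ball of $\mathrm{Herm}$ that accumulates at every point of the ball as $t\to0$. Put $A(t)=tH(t)$ and $A(0)=0$. If $[U^*AU]_{1n}$ vanished identically for a continuous unitary $U$, then $[U(0)^*HU(0)]_{1n}$ would vanish for every Hermitian $H$, which is absurd.

**Example 2.** For $(t,a,b)\in\mathbb R\times\mathbb C^2=\mathbb R^5$, consider
$$A=\begin{bmatrix}t&0&a&b\\0&t&-\bar b&\bar a\\ \bar a&-b&-t&0\\ \bar b&a&0&-t\end{bmatrix}.$$
On the unit sphere $S^4$ we have $A^2=I$, and $E_+(A)$ is the quaternionic Hopf bundle, with $\mathrm{ch}_2\ne0$. The ordering $1,3,4,2$ gives $A$ bandwidth two.

By Corollary 1, every matrix unitarily similar to $A\oplus I_p\oplus(-I_q)$ over $C(S^4)$ is at distance at least one from the tridiagonal matrices, whatever $p$ and $q$ are. In contrast, every Hermitian matrix over $C([0,1]^4)$ can be approximately tridiagonalized.

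**Example 3.** For block matrices with $k\times k$ blocks and $d\ge3$ parameters,
$$\beta\big(M_k(C([0,1]^d))\big)=\max\Big\{1,\Big\lfloor\frac{d-1}{2k}\Big\rfloor\Big\}.$$
Indeed, let $m=\lfloor(d-1)/2\rfloor$. The trailing block of the $m$-corner form occupies $\lfloor m/k\rfloor+1$ block rows, which gives the upper bound. Conversely, block bandwidth $b$ implies scalar bandwidth $(b+1)k-1$. By (3) this must be at least $m$, so $b\ge\lfloor m/k\rfloor$. The value $b=0$ is excluded by item 1 of Theorem 7.

**Example 4.** Let $\mathcal A_0$ consist of the $a\in C([0,1],M_2(\mathbb C))$ with $a(0)$ diagonal and $a(1)$ scalar. Piecewise linear elements are dense, and their spectra have empty interior. So the invertible elements are dense, and $\operatorname{tsr}(\mathcal A_0)=1$. The only projections in $\mathcal A_0$ are $0$ and $1$.

In $M_2(\mathcal A_0)$, choose a projection $P$ that joins $I\otimes e_{11}$ at $t=0$ to $e_{11}\otimes I$ at $t=1$. Under the two characters of $\mathcal A_0$ at $t=0$, it has ranks $2$ and $0$. If $\|U^*PU-B\|<1/2$ with $B$ diagonal and Hermitian, then $P$ is unitarily similar to a spectral projection of $B$. That projection is diagonal with entries $0$ or $1$, so its two ranks are equal, a contradiction. Hence $\beta(\mathcal A_0)=\operatorname{tsr}(\mathcal A_0)=1$.

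## 11. Conclusions and outlook

For Hermitian matrices of continuous functions, the bandwidth that a change of basis can guarantee is governed by the dimension of the parameter space and does not grow with the order of the matrix. On a cube we have found it exactly, over $\mathbb R$, $\mathbb C$ and $\mathbb H$. In the complex case we have also found the least number of nonzero entries and the diagonal at which decay can be made to begin.

Some questions remain open. Theorem 4 leaves two possible values for general compact spaces, and for even-dimensional polyhedra whose top cohomology group is finite and nonzero. For $d\ge5$, we do not know whether the two necessary conditions of Theorem 7 are sufficient. Finally, our reductions are continuous but come with no bound on the variation of $U$. Such bounds would be needed for numerical work with parametrized eigenproblems.
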